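# A Short Proof of the Purely Random PAC-MAP Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The mode of a distribution can be certified, probably and approximately, by drawing samples and reading off their probabilities. The main theorem of Shorvon, Mallmann-Trenn and Watson (2026) states that a simple solver of this kind is sound, has optimal sample complexity on every distribution, and attains minimax regret. We give a short proof that uses one good event, one change of measure, and Jensen's inequality. One clause of the original statement, that no sound policy halts sooner on any individual sample stream, is false. We refute it and prove instead that the rate is optimal on every individual distribution. All constants are explicit.

## 1 Introduction

How many samples must we draw before trusting that the most probable one is nearly a mode? The question arises in *maximum a posteriori* (MAP) inference, where a model may permit fast sampling and evaluation even though maximization is intractable.

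Shorvon, Mallmann-Trenn and Watson (2026), henceforth SMW, answer it with a *probably approximately correct* (PAC) solver $\pi_{\mathrm R}$. For a distribution on $\{0,1\}^n$ whose mode has mass $p^*=2^{-h}$, their Theorem 1 makes three claims:

- **(a)** The solver is sound.
- **(b)** With probability at least $1-\delta$ it halts within $\mathcal O(2^h\log\delta^{-1})$ draws. This rate is uniformly optimal, which they spell out as optimality on every sample stream from every distribution.
- **(c)** Its regret after $m$ draws is $(n-h)\exp(-\Theta(mp^*))$, which is minimax optimal.

Theirs is the only proof we know. It analyzes two stopping tests separately, argues optimality by contradiction in two cases, and bounds regret using an artificial initial value and Yao's principle.

This note makes three contributions. (1) We derive soundness and the sample bound together from a single event. (2) We prove the optimality of the rate by merging a few atoms, and the regret bound by setting aside the first draw. (3) We show that the stream-by-stream clause of (b) fails for $\pi_{\mathrm R}$ and for every other sound policy. **That clause is the one part of the theorem we do not prove.** We replace it with a lower bound that holds for every distribution and every sound policy.

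Sect. 2 gives definitions and earlier work, and Sect. 3 states the results. Counterexamples appear in Sect. 4. Sect. 5 compares the two proofs, and Sect. 6 sums up.

## 2 Background

Let $P$ be a distribution on $\mathcal Q=\{0,1\}^n$ with pmf $p$. Any conditioning on evidence is absorbed into $P$. Fix a mode $q^*$ and parameters $\varepsilon,\delta\in(0,1)$, and write
$$p^*:=p(q^*),\qquad h:=-\log_2p^*,\qquad d:=n-h,\qquad \lambda:=\log\delta^{-1}.$$
Logarithms without a base are natural. SMW write $\exp(h)$ for the quantity $2^h$ that appears in their proof.

A *purely random* policy $\pi$ observes the pairs $(q_i,p(q_i))$ for i.i.d. draws $q_1,q_2,\dots\sim P$, and may toss coins. After each draw it recommends one of the atoms drawn so far and decides whether to halt. It is *sound* if, for every distribution on $\mathcal Q$, with probability at least $1-\delta$ it returns an atom of mass at least $(1-\varepsilon)p^*$. Let $\Pi$ denote the purely random policies and $\Pi^*$ the sound ones.

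Write $T_\pi$ for the halting time. The *certification complexity* of $\pi$ on $P$ is the number of draws within which it halts with probability at least $1-\delta$:
$$\tau_\pi(P):=\inf\{t\in\mathbb N:\ \Pr\nolimits_P(T_\pi>t)\le\delta\}.$$
The *simple regret* is $R_m(\pi,p):=\mathbb E\log_2\big(p^*/p(\hat q)\big)$, where $\hat q$ is the recommendation after exactly $m$ draws. As in SMW's analysis, halting plays no role in the regret.

**Sampling for modes.** The access model is that of probability-revealing samples (Onak and Sun, 2018). Sampling was used earlier to find most probable strings by de la Higuera and Oncina (2011) and by Jansche and Gutkin (2019).

Our lower bound is a change of measure, the standard method in best arm identification (Kaufmann et al., 2016). Bhattacharya et al. (2026) also perturb a given instance to obtain lower bounds under proportional sampling. Mourtada (2025) bounds the missing mass from below through a fixed set that goes unsampled.

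Two ideas come from SMW: placing unseen mass on one atom, and using a single peak on a flat background to force regret. Our use of Jensen's inequality is the textbook proof that entropy is at most the logarithm of the support size. No result from these works is assumed below.

## 3 Oracle PAC-MAP

**Purely random PAC-MAP.** Let $S_m$ be the set of atoms seen in the first $m$ draws. Define the leading and residual masses
$$\hat p_m:=\max_{q\in S_m}p(q),\qquad \check p_m:=1-P(S_m).$$
SMW's solver halts when $\hat p_m\ge(1-\varepsilon)\check p_m$ or $m\ge(1-\varepsilon)\lambda/\hat p_m$. These two tests combine into one.

> **Algorithm 1** ($\pi_{\mathrm R}$, due to SMW). Recommend a heaviest atom of $S_m$, and halt at the first $m\ge1$ such that
> $$\hat p_m\ \ge\ (1-\varepsilon)\min\{\check p_m,\ \lambda/m\}.\tag{1}$$

We write $T_{\mathrm R}$ and $\tau_{\mathrm R}$ for its halting time and certification complexity.

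The obstacle facing any competitor is that, until a set has been sampled, it cannot be told apart from a single atom with the same total mass.

**Lemma 1** (Hidden mass). *Let $\delta<1/2$, and let $A\subseteq\mathcal Q$ satisfy $p(q)<(1-\varepsilon)P(A)$ for all $q\notin A$. Then every $\pi\in\Pi^*$ has*
$$\tau_\pi(P)\ \ge\ \Big(\frac1{P(A)}-1\Big)\log\frac1{2\delta}.$$

(Proofs are in Appx. A.) This is the only lemma we need.

**Theorem 1** (Purely random PAC-MAP). *Fix $h\in[0,n]$, and let $\mathcal P$ consist of the distributions on $\mathcal Q$ with $p^*=2^{-h}$.*

*(a) The policy $\pi_{\mathrm R}$ is sound.*

*(b) For every $P\in\mathcal P$, we have $\tau_{\mathrm R}(P)\le\lceil 2^h\log\delta^{-1}\rceil$. If $\delta<1/2$, then for every $P\in\mathcal P$ and every $\pi\in\Pi^*$,*
$$\tau_\pi(P)\ \ge\ \Big(\frac{1-\varepsilon}{2-\varepsilon}\,2^h-1\Big)\log\frac1{2\delta}.\tag{2}$$

*(c) For every $m\ge1$,*
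$$d\,(1-p^*)^m\ \le\ \inf_{\pi\in\Pi}\sup_{P\in\mathcal P}R_m(\pi,p)\ \le\ \sup_{P\in\mathcal P}R_m(\pi_{\mathrm R},p)\ \le\ d\,(1-p^*)^{m-1}.\tag{3}$$

For fixed $\varepsilon$, part (b) shows that $2^h\log\delta^{-1}$ is the optimal rate on each distribution separately. Explicitly, when $\delta\le1/4$ and $p^*\le(1-\varepsilon)/4$, the right side of (2) is at least $\frac{1-\varepsilon}{8}2^h\log\delta^{-1}$.

For part (c), take $p^*\le1/2$, as SMW do in their proof. The two ends of (3) then differ by a factor of at most two. For $m\ge2$ they lie between $d\,e^{-2mp^*}$ and $d\,e^{-mp^*/2}$, which is the claimed minimax rate $d\exp(-\Theta(mp^*))$.

SMW's tractability criterion can be read off from (b).

**Corollary 1.1.** *Fix $\varepsilon$ and $\delta<1/2$. Along any sequence of distributions indexed by $n$, $\tau_{\mathrm R}$ is polynomially bounded iff $h=\mathcal O(\log n)$.*

The same lemma also compares $\pi_{\mathrm R}$ directly with any competitor, with constants free of $\varepsilon$ and $h$. This supplement is not needed for Thm. 1.

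**Proposition 1** (Direct comparison). *If $\delta\le1/4$, then for every $P$ and every $\pi\in\Pi^*$,*
$$\tau_{\mathrm R}(P)\ \le\ 4\,\tau_\pi(P)+2\log\delta^{-1}+1.$$

## 4 Counterexamples

**Individual streams.** SMW assert that $T_{\mathrm R}\le T_\pi$ on every stream, for every sound $\pi$. However, soundness only constrains an average over streams, so a policy may spend its error budget on a few of them. Hodges's superefficient estimator exploits a similar freedom.

**Proposition 2** (No streamwise optimum). *Fix $\varepsilon,\delta\in(0,1)$ and let $n$ be large. On every stream from the uniform distribution, $\pi_{\mathrm R}$ takes $\Omega(2^n)$ draws, while some sound policy takes one. Moreover, no sound policy is fastest on all streams from all distributions.*

The streamwise clause therefore fails even up to constant factors. This is why Thm. 1(b) compares policies through $\tau_\pi(P)$, the same quantity that SMW's upper bound controls.

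**Parameter ranges.** Each qualification in (2) is needed.

- *The factor $1-\varepsilon$.* On the uniform distribution, (1) holds by time $\lceil(1-\varepsilon)2^h\lambda\rceil$.
- *The term $-1$.* On a distribution uniform over at most $(2-\varepsilon)/(1-\varepsilon)$ atoms, (1) holds at the first draw, whatever $\delta$ is.
- *The condition $\delta<1/2$.* Consider the policy that tosses a fair coin, halts at the first draw on heads, and waits for $\check p_m=0$ on tails. For $\delta\ge1/2$ it is sound and has $\tau_\pi=1$.

## 5 Discussion

Three changes account for the simplification.

First, SMW substitute the random value $\hat p$ into a tail bound for a fixed mass and a fixed sample size, a step that needs justification at a stopping time. We use one event whose deadline is fixed before sampling. It handles both stopping tests and the running time at once.

Second, we choose the hidden set before sampling. Optimality then follows from an equality of two probabilities, with no reference to the test that stopped $\pi_{\mathrm R}$.

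Third, SMW cap the loss at $d$ by initializing $\hat p_0=2^{-n}$, although the solver may hold no atom that heavy. We observe that the first draw already has *expected* loss at most $d$, so the bound holds for the algorithm as written. The matching lower bound needs only one distribution, so Yao's principle can be dropped.

Our scope is limited to purely random policies. We do not address SMW's smooth or fixed-budget solvers.

## 6 Conclusion

The solver $\pi_{\mathrm R}$ is sound, rate optimal on each distribution, and minimax optimal in regret. Each fact comes down to the probability that i.i.d. draws miss a fixed set. Optimality on every individual stream is unattainable by any sound policy.

## References

- A. Bhattacharya, S. Mondal and P. Pradhan. Almost instance optimal sum and moment estimation using weighted sampling. arXiv:2610.08134, 2026.
- C. de la Higuera and J. Oncina. Finding the most probable string and the consensus string: an algorithmic study. In *Proc. 12th International Conference on Parsing Technologies*, pages 26–36, 2011.
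- M. Jansche and A. Gutkin. Sampling from stochastic finite automata with applications to CTC decoding. In *Interspeech*, 2019.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res.*, 17(1), 2016.
- J. Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787, 2025.
- K. Onak and X. Sun. Probability-revealing samples. In *AISTATS*, PMLR 84, pages 2018–2026, 2018.
- M. Shorvon, F. Mallmann-Trenn and D. S. Watson. Probably approximately correct maximum a posteriori inference. arXiv:2601.16083, 2026.

## A: Proofs

### Lemma 1 (Hidden mass)

**Proof.** We may assume that $a:=P(A)<1$ and $t:=\tau_\pi(P)<\infty$. The hypothesis gives $a>0$. Form $P'$ from $P$ by moving all the mass of $A$ onto one of its atoms. Under $P'$ every atom outside $A$ is a wrong answer, since its mass is below $(1-\varepsilon)a$.

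Let $F$ be the event that the first $t$ draws avoid $A$ and $T_\pi\le t$. On $F$ the output lies outside $A$, so soundness gives $\Pr_{P'}(F)\le\delta$. A sequence of draws avoiding $A$ has the same probability and the same revealed masses under $P$ and $P'$, so $\Pr_P(F)=\Pr_{P'}(F)$. Hence
$$e^{-ta/(1-a)}\ \le\ (1-a)^t\ \le\ \Pr\nolimits_P(F)+\Pr\nolimits_P(T_\pi>t)\ \le\ 2\delta,$$
where the first step is $1+x\le e^x$ at $x=a/(1-a)$. Taking logarithms gives the claim. $\Box$

### Theorem 1 (Purely random PAC-MAP)

**Proof.** We prove (a) together with the upper bound in (b), then the lower bound in (b), then (c).

**Soundness and certification complexity.** Let $M:=\lceil\lambda/p^*\rceil$ and $T:=T_{\mathrm R}$. The event $q^*\in S_M$ fails with probability $(1-p^*)^M\le e^{-\lambda}=\delta$. Suppose that it occurs.

Then $\hat p_M=p^*\ge\lambda/M$, so (1) holds at time $M$ and $T\le M$. If $q^*\in S_T$, the output is a mode. Otherwise $\check p_T\ge p^*$ and $T\le M-1<\lambda/p^*$. Both terms of the minimum in (1) are then at least $p^*$, so $\hat p_T\ge(1-\varepsilon)p^*$.

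**Optimality on every distribution.** Starting from the empty set, add atoms to $A$ one at a time until $P(A)>p^*/(1-\varepsilon)$ or $A=\mathcal Q$. Either way, Lemma 1 applies. No atom weighs more than $p^*$, so
$$P(A)\ \le\ \frac{p^*}{1-\varepsilon}+p^*\ =\ \frac{2-\varepsilon}{1-\varepsilon}\,2^{-h},$$
and (2) follows.

**Minimax regret: upper bound.** The loss of $\pi_{\mathrm R}$ is at most that of the first draw, and is zero if a later draw equals $q^*$. Thus
$$\log_2\frac{p^*}{\hat p_m}\ \le\ \log_2\frac{p^*}{p(q_1)}\cdot\mathbf 1\{q_2,\dots,q_m\ne q^*\}.$$
The two factors are independent, and the second has mean $(1-p^*)^{m-1}$. Since $\mathbb E[1/p(q_1)]=|\operatorname{supp}p|\le2^n$, Jensen's inequality bounds the mean of the first by $\log_2(p^*2^n)=d$.

**Minimax regret: lower bound.** Give one atom mass $p^*$ and spread the rest evenly. As $p^*\ge2^{-n}$, every other atom has mass at most $2^{-n}$, so this distribution lies in $\mathcal P$. With probability $(1-p^*)^m$ the distinguished atom is not drawn, and then every policy loses at least $\log_2(p^*/2^{-n})=d$. $\Box$

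**Remark.** Like SMW's proof, ours takes recommendations to be sampled atoms. Allowing unsampled guesses does not change the rates.

- For (2), the set $A$ above has at least two atoms. Merging onto each of two of them gives distributions with different unique correct answers, so $\Pr_P(F)\le2\delta$. Thus (2) holds for $\delta<1/3$ with $3\delta$ in place of $2\delta$.
- For (c), let $n\ge2$ and $p^*\le1/2$, and place the peak at either of two atoms. Their joint mass is at most $\min\{2p^*,3/4\}$, so both are missed with probability at least $e^{-4mp^*}$. The two placements are indistinguishable on that event, so one of them forces regret at least $\frac d2e^{-4mp^*}$.

### Proposition 1 (Direct comparison)

**Proof.** We may assume that $t:=\tau_{\mathrm R}(P)-1\ge1$. Put $u:=\lambda/t$ and $H:=\{q:p(q)\ge(1-\varepsilon)u\}$. If one of the first $t$ draws lies in $H$, then (1) holds at time $t$. Therefore
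$$\delta<\Pr(T_{\mathrm R}>t)\le e^{-tP(H)},$$
which gives $P(H)<u$.

Enlarge $H$ one atom at a time until its mass reaches $u$ or no atoms remain, and call the result $A$. Atoms outside $H$ weigh less than $(1-\varepsilon)u$, so Lemma 1 applies and $P(A)<2u$. Since $\delta\le1/4$ implies $\log\frac1{2\delta}\ge\lambda/2$, we obtain
$$\tau_\pi(P)\ \ge\ \Big(\frac1{2u}-1\Big)\frac\lambda2\ =\ \frac t4-\frac\lambda2.$$
Rearranging gives the claim. $\Box$

### Proposition 2 (No streamwise optimum)

**Proof.** For each fixed $x\in\mathcal Q$, define a policy $\pi^x$ as follows. If $q_1=x$ and $p(q_1)\le\delta/2$, it halts at once. Otherwise it runs $\pi_{\mathrm R}$ at level $\delta/2$ on the same stream. The immediate halt has probability at most $\delta/2$, so $\pi^x$ is sound by Thm. 1(a) and a union bound.

Let $P$ be uniform with $2^{-n}\le\delta/2$. On any stream beginning with $x$, the policy $\pi^x$ takes one draw. By contrast, $\hat p_m=2^{-n}$ and $\check p_m\ge1-m2^{-n}$, so (1) requires
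$$m\ \ge\ \min\big\{2^n-(1-\varepsilon)^{-1},\ (1-\varepsilon)\lambda2^n\big\}=\Omega(2^n).$$

Finally, a policy that is never slower than any $\pi^x$ must halt at once, and return $q_1$, whenever $p(q_1)\le\delta/2$. Give one atom mass $(1-\delta)/2$ and spread the rest evenly. For large $n$, all other atoms are wrong answers of mass at most $\delta/2$. The policy then errs with probability at least $(1+\delta)/2>\delta$, so it is not sound. $\Box$
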